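# Optimality of Marginal Regression with Many Tasks under the Learning With Errors Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal regression is used for variable selection because it is cheap. We ask whether any efficient procedure does better. The design has independent standard Gaussian entries, $s$ of the $p$ variables are relevant, and $T$ tasks share them. Our lower bounds assume the hardness of Learning With Errors (LWE), which follows from the worst-case quantum hardness of lattice problems. In its basic form the assumption covers $s^{1+c}\le p\le \mathrm{poly}(s)$ and noise levels down to $1/\mathrm{poly}(s)$.

Let the coefficients be independent draws from a fixed, bounded, centered law on the integers, such as random signs, and let $C\log(p/s)\log^2 s\le T=o(s)$. Then marginal regression recovers all but $o(s)$ relevant variables above the sample size $2s\sqrt{\log(p/s)/T}$. Below it, no efficient procedure asymptotically improves on the empty set in Hamming distance. When the noise is small enough, exhaustive search succeeds with far fewer samples.

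For a single task we prove a lower bound that allows continuous coefficients. For coefficients of equal size it is within a factor of order $\log s$ of the sample size used by marginal regression. Under subexponential LWE it is sharp for log-uniform coefficients with a suitably wide range.

## 1 Introduction

When the number of variables is very large, a common approach is to regress the outputs on one variable at a time and keep the variables with the highest scores [5, 8]. Kolar and Liu [14] studied this procedure for several tasks with a common support. They gave conditions under which it succeeds, and a lower bound on the Hamming distance of every estimator.

Such a bound applies to exhaustive search as well. The reason for using marginal regression is computational, so the relevant comparison is with procedures that can actually be run. We make this comparison for independent Gaussian designs, under the Learning With Errors assumption of Regev [19]. Section 1.2 gives the assumption and the ranges of dimension and noise that it covers. Write $L=\log(p/s)$. Our contributions are as follows.

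1. **A sharp threshold with many tasks.** Take independent, bounded, centered integer coefficients and $CL\log^2s\le T=o(s)$. Efficient recovery of almost all of the support is possible above $n^*=2s\sqrt{L/T}$ and impossible below it. Marginal regression with the $\ell_2$ score attains this threshold. Below it, marginal regression attains the best possible exponent for the size of a screened model (Theorems 3 and 5).

2. **A lower bound for one task.** If the nonzero coefficients have magnitudes in $[1,R]$, efficient recovery needs $n\ge(1-o(1))\,sL/\log(R\sqrt s\log p)$ (Theorem 1). For log-uniform magnitudes with $\log s\ll\log R\ll L$, iterated marginal regression attains this bound (Theorem 2). That regime needs the subexponential form of the assumption.

3. **A separation from exhaustive search.** At small enough noise, the support can be recovered well inside the ranges where these lower bounds apply (Proposition 6).

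To our knowledge, these are the first hardness results based on a worst-case assumption for independent Gaussian designs in a regime where the support is statistically recoverable.

### 1.1 Related work

For independent Gaussian designs, published evidence of hardness comes from the geometry of the likelihood [7] and from low-degree polynomials [1, 2]. It concerns restricted classes of algorithms. Reductions are known for worst-case designs [22] and for correlated Gaussian designs [4, 13].

The closest result is by Gupte, Vafa and Vaikuntanathan [11]. They use lattice problems to obtain hardness for ill-conditioned designs. They also treat essentially isotropic Gaussian designs, but in the unidentifiable regime, where there are many solutions.

Two of our tools come from cryptography. Replacing a uniform matrix by a "lossy" one is due to Goldwasser et al. [9]. Micciancio and Peikert [16] used this idea for modular equations with small unknowns. Converting uniform residues into Gaussian variables appears in the work on continuous LWE [3, 10].

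On the statistical side, the scaling $T\asymp(s/n)^2\log p$ was found, up to constants, by Ramesh, Murthy and Tyagi [18] when each task has its own design.

### 1.2 Model and computational assumption

We observe $\mathbf X\in\mathbb R^{n\times p}$ and

$$\mathbf Y=\mathbf X\mathbf B+\sigma\mathbf E\in\mathbb R^{n\times T}.\tag{1}$$

The entries of $\mathbf X$ and $\mathbf E$ are independent $\mathcal N(0,1)$ variables. The support $S$ is a uniformly random $s$-subset of $[p]$, and the rows of $\mathbf B$ outside $S$ vanish. The pair $(S,\mathbf B)$ is independent of $(\mathbf X,\mathbf E)$. The Hamming risk of an estimator is $H(\widehat S)=\mathbb E|\widehat S\triangle S|$, so the empty set has risk $s$.

We write $\mathbf x_j$ for column $j$ of $\mathbf X$ and $\boldsymbol\beta_j$ for row $j$ of $\mathbf B$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

Let $M=M(\kappa)$ be either $\kappa$ (the *polynomial* case) or $\exp(\kappa^{c})$ for a fixed $c\in(0,1/2)$ (the *subexponential* case).

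**Assumption LWE.** *For every constant $a$ and all large $\kappa$ the following holds. Let $q\le M^a$ be prime and let $n\le M^a$. Draw $\mathbf A\in\mathbb Z_q^{n\times\kappa}$, $\mathbf c\in\mathbb Z_q^\kappa$ and $\mathbf u\in\mathbb Z_q^n$ uniformly, and let $\mathbf e$ have independent rounded $\mathcal N(0,\kappa^2)$ entries. No circuit of size $M^a$ distinguishes $(\mathbf A,\mathbf A\mathbf c+\mathbf e\bmod q)$ from $(\mathbf A,\mathbf u)$ with advantage greater than $M^{-a}$.*

Both cases are standard in cryptography. A violation gives quantum circuits of size $M^{O(1)}$ that approximate the length of the shortest vector of every $\kappa$-dimensional lattice within a factor $M^{O(1)}$ [17, 19].

Throughout, $s\to\infty$, $\kappa=\lceil\sqrt s\rceil$, and for some constant $c'>0$,

$$s^{1+c'}\le p\le M^{O(1)},\qquad n\le p,\qquad M^{-O(1)}\le\sigma\le1.\tag{2}$$

In particular $L\ge c'\log s$, and both $\log p$ and $\log(1/\sigma)$ are $O(s^{1/4})$. Some lower bound on $\sigma$ is necessary, because lattice reduction recovers integer coefficients when the noise is exponentially small [6].

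A procedure is *efficient* if it is computed by randomized circuits of size $M^{O(1)}$. This includes every polynomial-time algorithm, and the procedure may know all parameters of the model. Real inputs are passed as truncated binary expansions. Our reductions use only arithmetic and sampling from explicit laws. Carrying $M^{O(1)}$ digits changes their output distributions by exponentially small amounts, which we ignore.

## 2 A Single Task

In this section $T=1$. Wherever $\boldsymbol\beta_j$ is a scalar we write $\beta_j$.

**Theorem 1.** *Assume LWE and (2). Let the coefficients on $S$ be independent draws from a law $\pi$ on $[-R,R]$, where $1\le R\le p$ and $\pi\{|b|\ge1\}\to1$. Then every efficient estimator satisfies*

$$\frac{H(\widehat S)}{s}\ \ge\ 1-\frac{n\log(R\sqrt s\,\log p)}{sL}-o(1).$$

The noise level does not appear in the bound. An efficient procedure gains at most about $\log(R\sqrt s\log p)$ nats about the support from each observation, however precise that observation is within (2).

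For example, let $\pi$ be uniform on $[1,2]$, $p=s^a$ and $\sigma=p^{-2}$. Efficient recovery needs $n\ge(2-o(1))(a-1)s$, whereas best subset selection needs only $2s$ samples for every $a$. In the subexponential case we may take $s=(\log p)^C$ with $C$ large. Efficient recovery then needs $n\gtrsim s\log p/\log\log p$.

For equal coefficients, marginal regression uses about $2sL$ samples [2], which exceeds our bound by a factor of order $\log s$. This factor disappears when the coefficients are spread over many scales. Consider *iterated marginal regression*, also called orthogonal matching pursuit. At each of $s$ steps it selects the variable with the largest $|\mathbf x_j'\mathbf r|$, where $\mathbf r$ is the least squares residual on the variables already selected.

**Theorem 2.** *Assume (2) and $\sigma=o(1)$. For $j\in S$ let the $\beta_j$ be independent and identically distributed with $|\beta_j|=R^{U_j}$, where $U_j$ is uniform on $[0,1]$. Suppose $\log s=o(\log R)$ and $\log R=o(L)$. Fix $\varepsilon\in(0,1)$.*

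*(a) If $n\ge(1+\varepsilon)sL/\log R$, iterated marginal regression returns $S$ with probability tending to one.*

*(b) If $n\le(1-\varepsilon)sL/\log R$ and LWE holds, every efficient estimator has $H(\widehat S)\ge(\varepsilon-o(1))s$.*

Here $p$ is superpolynomial in $s$, so only the subexponential case of (2) applies. Part (a) follows the argument of Tropp and Gilbert [20]. The benefit of geometrically decaying coefficients is familiar from superposition coding [12]. The new statement is (b).

## 3 Marginal Regression with Many Tasks

From now on the $sT$ entries of $\mathbf B_S$ are independent draws from a fixed law on $\{-K,\dots,K\}$ with mean zero and variance $\nu^2>0$. Let $e^{-h}$ be its largest atom, so that $h>0$. Random signs are allowed. So is an atom at zero, in which case each relevant variable is active in only a fraction of the tasks. We assume

$$L\ll T\ll s,\qquad n=(2+o(1))\,s\sqrt{rL/T}\quad\text{for a constant }r>0.\tag{3}$$

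The value $r=1$ corresponds to $n^*$. We use the $\ell_2$ score of [14] with standardized columns,

$$\Phi_j=\|\mathbf Y'\mathbf x_j\|^2/\|\mathbf x_j\|^2 ,$$

and let $\widehat S(d)$ contain the $d$ variables with the largest scores.

**Theorem 3.** *Assume (2) and (3).*

*(a) If $r>1$, then $H(\widehat S(s))=o(s)$.*

*(b) If $0<\varepsilon<r\le1$ and $d=\lceil p(s/p)^{r-\varepsilon}\rceil$, then $\mathbb E|S\setminus\widehat S(d)|=o(s)$.*

### 3.1 A noise floor for efficient procedures

An estimator with unlimited time can use the fine digits of $\mathbf Y$ to solve for the integer matrix $\mathbf B$. The next theorem shows that efficient procedures cannot use these digits at all. Put

$$c_0=\min\{h/2,\ \nu^4/(200K^4)\}.$$

**Theorem 4.** *Assume LWE and (2). Let $T\le s$ and $n\log s\le c_0s$, and let $\mathbf G$ be an independent $n\times T$ standard Gaussian matrix. No efficient test distinguishes $(S,\mathbf X,\mathbf Y)$ from $(S,\mathbf X,\mathbf Y+s^{-2}\mathbf G)$ with advantage larger than $O(1/s)$.*

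### 3.2 Lower bound for Hamming distance and model size

Many tasks push $n^*$ below $c_0s/\log s$, into the range of Theorem 4. This is what makes an exact constant accessible.

**Theorem 5.** *Assume LWE, (2) and (3), with $r\le1$ and $T\ge5c_0^{-2}L\log^2s$. Let $\widehat S$ be efficient.*

*(a) If $r<1$, then $H(\widehat S)\ge(1-o(1))s$.*

*(b) If $|\widehat S|\le p(s/p)^{r+\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathbb E|\widehat S\cap S|=o(s)$.*

Theorems 3 and 5 match. In this regime the group Lasso, greedy methods, message passing and efficiently computable scoring functions cannot lower the threshold $n^*$ by any constant factor. Nor can they improve the exponent of the screened model size.

The proof has three steps. Theorem 4 adds noise at no cost to an efficient estimator. After this, the integer coefficients can be replaced by Gaussian ones at a cost of $o(sL)$ in relative entropy. Finally, with Gaussian coefficients, the probability of success on typical designs is at most $e^{-\Omega(sL)}$.

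### 3.3 Comparison with exhaustive search

**Proposition 6.** *Assume (2).*

*(a) Let $T=1$, $\min_{j\in S}|\beta_j|\ge1$, $\sigma\le p^{-2}$ and $n=2s$. Best subset selection returns $S$ with probability tending to one.*

*(b) In the model of this section let $L\ll T\ll s$ and $\sigma\le s^{-3}$. There is a constant $C_1=C_1(K)$ such that exhaustive search has $H(\widehat S)=o(s)$ whenever $n\ge C_1s/\log(1/\sigma)$.*

Take the smallest $T$ allowed in Theorem 5, so that $n^*\asymp s/\log s$. For $\sigma=s^{-a}$, exhaustive search saves a factor proportional to $a$ over every efficient procedure. In the subexponential case $\log(1/\sigma)$ may be a power of $s$, and the saving is polynomial in $s$.

## 4 Discussion

Under LWE, the computational convenience of marginal regression costs nothing to first order in the many-task regime of Theorem 5. The procedures that beat its threshold are all inefficient.

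The results have three limitations. The separation from exhaustive search occurs at small noise. Theorem 5 does not locate the threshold for exact recovery. With one task and equal coefficients a factor of order $\log s$ remains, because our reduction hides the fine digits of a response but not its leading $\frac12\log_2s$ bits.

## 5 Appendix

We first record standard facts and construct the lossy design. The proofs follow in the order of the statements. "With high probability" means with probability tending to one.

### 5.1 Tail bounds and spectral norms

**Lemma 7** ([15]). *For $\mathbf x\sim\mathcal N(0,\mathbf I)$, symmetric $\mathbf A$ and $t>0$,*

$$\mathbb P[\mathbf x'\mathbf A\mathbf x-\operatorname{tr}\mathbf A\ge2\|\mathbf A\|_F\sqrt t+2\|\mathbf A\|t]\le e^{-t}.$$

The proof in [15] covers eigenvalues of either sign. We also use the Chernoff bound $\mathbb P[\chi^2_d\le ud]\le(eu)^{d/2}$.

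**Lemma 8** (see [21]). *For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. In the model of Section 3, if $T=o(s)$ then $\|\mathbf B'\mathbf B-s\nu^2\mathbf I\|=o_P(s)$.*

We use Gaussian concentration for Lipschitz functions, the Gaussian Poincaré inequality, and the change of measure inequalities

$$\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f,\qquad P(\mathcal A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal A))}.\tag{4}$$

### 5.2 A lossy design

**Lemma 9.** *Assume LWE and (2). Let $m\le p$, $\tau_1,\dots,\tau_m\in[1,p]$ and $1\le N\le p^2$. Put*

$$\mathcal B=\{\mathbf b\in\mathbb R^m:\ b_j\in\tau_j\mathbb Z,\ \|\mathbf b\|\le N\}.$$

*There is a random element $\omega$, determining a matrix $\widetilde{\mathbf X}\in\mathbb R^{n\times m}$ and a map $\Psi:\mathcal B\to\mathbb R^n$, with the following properties for large $s$.*

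*(i) Efficient tests distinguish $\widetilde{\mathbf X}$ from a standard Gaussian matrix with advantage at most $p^{-10}$.*

*(ii) The map $\Psi$ takes at most $e^\Lambda$ values, where $\Lambda=n\log(15N\log p)+o(s)$.*

*(iii) For each $\mathbf b\in\mathcal B$ and independent $\mathbf e\sim\mathcal N(0,\mathbf I_n)$, the laws of $(\omega,\widetilde{\mathbf X}\mathbf b+\sigma\mathbf e)$ and $(\omega,\Psi(\mathbf b)+\sigma\mathbf e)$ are within $p^{-8}$ in total variation.*

*Proof.* Choose a prime $q\in[2p^{14}/\sigma,\,5p^{14}/\sigma]$. By (2), $q\le M^{O(1)}$ and $\kappa\log q=o(s)$. Let $w=(\log p)^{-1/2}$ and $w_j=w/\tau_j$. Define the residue

$$\rho_j(x)=\lfloor qx/w_j\rfloor\bmod q .$$

For $x\sim\mathcal N(0,1)$, Poisson summation shows that $x\bmod w_j$ has density

$$w_j^{-1}\Big(1+2\sum_{k\ge1}e^{-2\pi^2k^2/w_j^2}\cos(2\pi kx/w_j)\Big).$$

Hence each residue has probability $(1\pm3p^{-19})/q$.

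Given $\mathbf U\in\mathbb Z_q^{n\times m}$, define its *lift* to have independent entries, where entry $(i,j)$ is $\mathcal N(0,1)$ conditioned on $\rho_j=U_{ij}$. The lift can be sampled efficiently by rejection. The lift of a uniform $\mathbf U$ is within $3p^{-17}$ of a standard Gaussian matrix in total variation.

Let $\widetilde{\mathbf X}$ be the lift of $\mathbf A\mathbf C+\mathbf F\bmod q$. Here $\mathbf A\in\mathbb Z_q^{n\times\kappa}$ and $\mathbf C\in\mathbb Z_q^{\kappa\times m}$ are uniform, and $\mathbf F$ has independent rounded $\mathcal N(0,\kappa^2)$ entries. Put $\omega=(\mathbf A,\mathbf C,\mathbf F,\widetilde{\mathbf X})$. Applying Assumption LWE to one column at a time proves (i).

Let $Z_{ij}=\lfloor q\widetilde X_{ij}/w_j\rfloor-F_{ij}$ and $\bar X_{ij}=w_jZ_{ij}/q$. Then $\mathbf Z\equiv\mathbf A\mathbf C\pmod q$. If $b_j=\tau_jz_j$ with $\mathbf z\in\mathbb Z^m$, then

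$$\bar{\mathbf X}\mathbf b=(w/q)\mathbf Z\mathbf z\ \in\ (w/q)\mathbf A(\mathbf C\mathbf z\bmod q)+w\mathbb Z^n .$$

So all the vectors $\bar{\mathbf X}\mathbf b$ lie in at most $q^\kappa$ cosets of $w\mathbb Z^n$. Set $\Psi(\mathbf b)=\bar{\mathbf X}\mathbf b$ if $\|\bar{\mathbf X}\mathbf b\|_\infty\le6N\sqrt{\log p}+1$, and $\Psi(\mathbf b)=0$ otherwise. Each coset has at most $(15N\log p)^n$ points in this cube, which proves (ii).

Except with probability $e^{-\Omega(p)}$ we have $\max|F_{ij}|\le p$. In that case

$$\|(\widetilde{\mathbf X}-\bar{\mathbf X})\mathbf b\|\le2p^2N/q\le\sigma p^{-10}.$$

The event $\|\widetilde{\mathbf X}\mathbf b\|_\infty>6N\sqrt{\log p}$ can be checked efficiently. By (i) and the normal tail bound, it has probability at most $2p^{-10}$. Thus $\|\Psi(\mathbf b)-\widetilde{\mathbf X}\mathbf b\|\le\sigma p^{-10}$ with probability at least $1-p^{-9}$. A shift of this size changes $\mathcal N(0,\sigma^2\mathbf I)$ by at most $p^{-10}$ in total variation. This proves (iii). □

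### 5.3 Proof of Theorem 1

We may assume $n\log(R\sqrt s\log p)\le sL$. Draw $a_1,\dots,a_p$ independently from $\pi$ and put $\beta_j=a_j\mathbb 1\{j\in S\}$. Let $D=\{j:|a_j|\ge1\}$. With high probability $|D|\ge p/2$ and $|S\setminus D|=o(s)$. Condition on such values of $(a_j)$ and $S\setminus D$. Then $S\cap D$ is a uniform subset of $D$ of given size.

Apply Lemma 9 to the columns in $D$, with $\tau_j=|a_j|$ and $N=R\sqrt s$. Fix $\varepsilon>0$ and put $\gamma=\Lambda/(sL)+\varepsilon$. We may assume $\gamma\le1$. Consider the event

$$\mathcal A=\{|\widehat S|\le2s,\ |\widehat S\cap S\cap D|\ge\gamma s\}.$$

Given $\mathbf X_D$, a circuit can generate the rest of the experiment, run the estimator and check $\mathcal A$. By (i), replacing $\mathbf X_D$ with $\widetilde{\mathbf X}$ changes $\mathbb P[\mathcal A]$ by $o(1)$. By (iii), so does replacing $\widetilde{\mathbf X}\boldsymbol\beta_D$ with $\Psi(\boldsymbol\beta_D)$ in the response.

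Now fix $\omega$, the other columns, the noise and the estimator's random bits. As $S\cap D$ varies, $\widehat S$ takes at most $e^\Lambda$ values. A fixed set of size at most $2s$ contains $\gamma s$ elements of $S\cap D$ with probability at most $4^s(2s/p)^{\gamma s}$. Therefore

$$\mathbb P[\mathcal A]\le8^se^{\Lambda-\gamma sL}+o(1)=o(1).$$

Outside $\mathcal A$ we have $|\widehat S\triangle S|\ge(1-\gamma-o(1))s$. Finally, $\Lambda=n\log(R\sqrt s\log p)+o(sL)$ and $\varepsilon$ is arbitrary. □

### 5.4 Proof of Theorem 2

Part (b) follows from Theorem 1, because $\log(R\sqrt s\log p)=(1+o(1))\log R$.

For (a), first run the algorithm on the columns in $S$ alone. Its $s$ residuals are independent of $\mathbf X_{S^c}$. With high probability each residual $\mathbf r$ satisfies

$$\max_{j\notin S}\frac{(\mathbf x_j'\mathbf r)^2}{\|\mathbf r\|^2}\le2\log(ps^2)=(2+o(1))L.\tag{5}$$

It suffices to show that some relevant variable exceeds this level at every step. The unrestricted algorithm then makes the same choices.

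Let $D\subseteq S$ be the nonempty set of variables not yet selected. Since $n/s\to\infty$, all eigenvalues of $\mathbf X_S'\mathbf X_S/n$ are $1+o(1)$. The same is true of its Schur complements. Also $\sigma=o(\|\boldsymbol\beta_D\|)$. Hence, uniformly in $D$, the vector $\mathbf z=\mathbf X_D'\mathbf r/n$ satisfies

$$\|\mathbf z-\boldsymbol\beta_D\|=o(\|\boldsymbol\beta_D\|),\qquad\|\mathbf r\|^2=(1+o(1))\,n\|\boldsymbol\beta_D\|^2 .$$

Fix $\eta>0$ and let $u=(1+\eta)\|\mathbf z\|_\infty$. A coordinate with $|\beta_j|>u$ has $|\beta_j-z_j|\ge\eta|\beta_j|/(1+\eta)$. Such coordinates therefore contribute only $o(\|\boldsymbol\beta_D\|^2)$ to the squared norm.

The function $t\mapsto(t/u)^2\mathbb 1\{t\le u\}$ on $[0,\infty)$ has total variation 2, and its mean at $t=R^{U_j}$ is at most $1/(2\log R)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives, uniformly in $u$,

$$(1-o(1))\|\boldsymbol\beta_D\|^2\le\sum_{j\in S}\beta_j^2\,\mathbb 1\{|\beta_j|\le u\}\le su^2\Big(\frac1{2\log R}+O_P(s^{-1/2})\Big).$$

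Since $\log R=O(s^{1/4})$, we obtain

$$\max_{j\in D}\frac{(\mathbf x_j'\mathbf r)^2}{\|\mathbf r\|^2}\ge\frac{(2-o(1))\,n\log R}{(1+\eta)^2s}\ge\frac{(2-o(1))(1+\varepsilon)}{(1+\eta)^2}L .$$

For small $\eta$ this exceeds (5). □

### 5.5 Proof of Theorem 3

Let $\mathbf V=\mathbf B'\mathbf B+\sigma^2\mathbf I$. By Lemma 8 its eigenvalues are $(1+o_P(1))s\nu^2$. Given $\mathbf B$, we can write $\mathbf Y=\mathbf G\mathbf V^{1/2}$ with $\mathbf G$ standard Gaussian. By (3),

$$nT=(2+o(1))s\sqrt{rTL},\qquad L=o(n).$$

Fix a small $\eta>0$ and consider the level $\phi=\operatorname{tr}\mathbf V+(1-\eta)\nu^2nT$.

*Relevant variables.* For $j\in S$ we have $\mathbf Y'\mathbf x_j/\|\mathbf x_j\|=\boldsymbol\xi+\|\mathbf x_j\|\boldsymbol\beta_j$. Given $(\mathbf B,\mathbf x_j)$, the vector $\boldsymbol\xi$ is $\mathcal N(0,\mathbf V-\boldsymbol\beta_j\boldsymbol\beta_j')$. Thus

$$\Phi_j=\operatorname{tr}\mathbf V+(1+o_P(1))\nu^2nT+O_P(s\sqrt T+\sqrt{nsT}).$$

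The last term is $o_P(nT)$. So all but $o_P(s)$ relevant variables have $\Phi_j\ge\phi$.

*Irrelevant variables.* Put $\boldsymbol\Delta=\mathbf G\mathbf V\mathbf G'-(\operatorname{tr}\mathbf V)\mathbf I$ and condition on $\mathbf B$. We have $\mathbb E\|\boldsymbol\Delta\|_F^2=n(n+1)\operatorname{tr}\mathbf V^2$. The Poincaré inequality gives

$$\operatorname{Var}\|\boldsymbol\Delta\|_F\le4\|\mathbf V\|^2\,\mathbb E\|\mathbf G\|^2=O(s^2(n+T)).$$

To bound $\|\boldsymbol\Delta\|$, apply Lemma 7 to $\pm\mathbf V$ with $t=3n$, over a $1/4$-net of the sphere of size $9^n$. With high probability,

$$\|\boldsymbol\Delta\|_F\le(1+o(1))\nu^2ns\sqrt T,\qquad\|\boldsymbol\Delta\|=O(s\sqrt{nT}+sn),\qquad n^{-1}\operatorname{tr}\boldsymbol\Delta=o(nT).$$

Condition on such a $\mathbf Y$. For $j\notin S$, the column $\mathbf x_j$ is independent of $\boldsymbol\Delta$, and $\Phi_j-\operatorname{tr}\mathbf V=\mathbf x_j'\boldsymbol\Delta\mathbf x_j/\|\mathbf x_j\|^2$. With $t=(1-3\eta)^2rL$,

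$$\operatorname{tr}\boldsymbol\Delta+2\|\boldsymbol\Delta\|_F\sqrt t+2\|\boldsymbol\Delta\|t\le(1-3\eta+o(1))\nu^2n^2T .$$

Moreover $\|\mathbf x_j\|^2\ge(1-\eta)n$ except with probability $e^{-\Omega(n)}$. By Lemma 7, $\mathbb P[\Phi_j\ge\phi\mid\mathbf B,\mathbf Y]\le2e^{-t}$.

If $r>1$ and $\eta$ is small, the set $\{j:\Phi_j\ge\phi\}$ therefore differs from $S$ in $o_P(s)$ places. It is nested with $\widehat S(s)$, which gives (a). In case (b), for small $\eta$ this set has size $o_P(d)$, so with high probability it is contained in $\widehat S(d)$. □

### 5.6 Proof of Theorem 4

We need a Gaussian form of the leftover hash lemma.

**Lemma 10.** *Let $\mathbf b$ be a random vector in $\{-K,\dots,K\}^s$ whose atoms are all at most $\sigma s^{-8}$. Let $\mathbf x\in\mathbb R^s$, $e$ and $g$ be standard Gaussian, with all four independent. The laws of $(\mathbf x,\mathbf x'\mathbf b+\sigma e)$ and $(\mathbf x,\mathbf x'\mathbf b+\sigma e+s^{-2}g)$ are within $O(s^{-3})$ in total variation.*

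*Proof.* Let $f_{\mathbf x}$ and $\tilde f_{\mathbf x}$ be the two conditional densities given $\mathbf x$, and let $\tilde{\mathbf b}$ be an independent copy of $\mathbf b$. Distinct integer vectors are at distance at least one, so

$$\mathbb E_{\mathbf x}\big|\mathbb E_{\mathbf b}e^{i\xi\mathbf x'\mathbf b}\big|^2=\mathbb Ee^{-\xi^2\|\mathbf b-\tilde{\mathbf b}\|^2/2}\le\sigma s^{-8}+e^{-\xi^2/2}.$$

By Plancherel's theorem,

$$\mathbb E\|f_{\mathbf x}-\tilde f_{\mathbf x}\|_2^2\le\frac1{2\pi}\int(\sigma s^{-8}+e^{-\xi^2/2})\,e^{-\sigma^2\xi^2}\big(1-e^{-\xi^2/(2s^4)}\big)^2d\xi\le2s^{-8}.$$

By Cauchy–Schwarz, the expected $L^1$ distance on $[-s^2,s^2]$ is at most $2s^{-3}$. By Chebyshev's inequality, both laws put mass $O(s^{-3})$ outside this interval. □

To prove the theorem, fix $S$ and add the extra noise to one entry of $\mathbf Y$ at a time. There are $nT\le s^2$ steps, so it suffices to bound the advantage at each step by $O(s^{-3})$.

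Consider the step for entry $(i,t)$. Let $\mathbf b$ be column $t$ of $\mathbf B_S$ and let $\mathbf x$ be row $i$ of $\mathbf X_S$. Apply Lemma 9 to the other $n-1$ rows of $\mathbf X_S$, with $\tau_j=1$ and $N=K\sqrt s$. In both of the adjacent experiments, replace these rows by $\widetilde{\mathbf X}$. Then replace $\widetilde{\mathbf X}\mathbf b$ by $\Psi(\mathbf b)$ in the responses of task $t$. Each experiment can be generated efficiently from these rows. By (i) and (iii), the replacements change the advantage by $O(p^{-8})$.

Now condition on $\omega$, on $\Psi(\mathbf b)$, on $\mathbf X_{S^c}$, on the coefficients of the other tasks, and on all noise variables except those of entry $(i,t)$. The test's input is then a function of $\mathbf x$ and of that entry. The row $\mathbf x$ is still standard Gaussian and independent of $\mathbf b$.

By (ii), with probability at least $1-s^{-3}$ the observed value of $\Psi(\mathbf b)$ has probability at least $s^{-3}e^{-\Lambda}$ given $\omega$. In that case every conditional atom of $\mathbf b$ is at most $s^3e^{\Lambda-hs}$. By (2),

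$$\Lambda\le n\log s+o(s)\le(h/2+o(1))s,\qquad\log(1/\sigma)=o(s).$$

So the atoms are below $\sigma s^{-8}$, and Lemma 10 applies. □

### 5.7 Proof of Theorem 5

Put $\varsigma^2=\sigma^2+s^{-4}$. Let $P$ be the law of $(S,\mathbf X,\mathbf Y)$ in model (1) with noise level $\varsigma$. Let $P_G$ be the same law with $\mathcal N(0,\nu^2)$ coefficients. The hypotheses give, for large $s$,

$$n\log s\le c_0s,\qquad n^2/s\asymp sL/T\gg\log s.\tag{6}$$

**Lemma 11.** $\mathrm{KL}(P\|P_G)=o(sL)$.

*Proof.* The tasks are independent given $(S,\mathbf X)$, and $Tn^2/s=O(sL)$. It therefore suffices to prove the bound $o(n^2/s)$ for one task. In this proof $\mathbf X$ stands for $\mathbf X_S$, and $\mathbf y=\mathbf X\mathbf b+\varsigma\mathbf e$. Define

$$v=\|\mathbf b\|^2+\varsigma^2,\qquad\bar v=\mathbb Ev,\qquad\boldsymbol\Sigma=\nu^2\mathbf X\mathbf X'+\varsigma^2\mathbf I.$$

*Step 1: reduction to a mutual information.* Given $\mathbf X$, the vector $\mathbf y$ has mean zero and covariance $\boldsymbol\Sigma$. The divergence is thus the entropy of $\mathcal N(0,\boldsymbol\Sigma)$ minus the entropy of $\mathbf y$ given $\mathbf X$. Conditioning on $v$ lowers the latter, and $\mathbf y$ given $v$ is $\mathcal N(0,v\mathbf I)$. Hence the divergence is at most

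$$\tfrac12\mathbb E\log\det(\boldsymbol\Sigma/\bar v)-\tfrac n2\mathbb E\log(v/\bar v)+I(\mathbf X;\mathbf y\mid v).\tag{7}$$

For $\boldsymbol\Delta=\boldsymbol\Sigma/\bar v-\mathbf I$, independence of the columns gives

$$\mathbb E\operatorname{tr}\boldsymbol\Delta=0,\qquad\mathbb E\operatorname{tr}\boldsymbol\Delta^2=(1+o(1))n^2/s,\qquad\mathbb E\operatorname{tr}\boldsymbol\Delta^3=O(n^3/s^2).$$

Since $\log(1+t)\le t-t^2/2+t^3/3$, the first term of (7) is at most $-(1-o(1))n^2/(4s)$. The second term is $O(n/s)$, because $\operatorname{Var}v=O(s)$, $\mathbb P[v<\bar v/2]\le e^{-\Omega(s)}$ and $v\ge s^{-4}$. It remains to prove

$$I(\mathbf X;\mathbf y\mid v)\le(1+o(1))\frac{n^2}{4s}.\tag{8}$$

*Step 2: the conditional law of the design.* Condition on $(\mathbf y,v)$. The law of $\mathbf b$ is then its prior conditioned on $v$. Rotate $\mathbb R^n$ so that $\mathbf y$ points along the first axis. Let $\mathbf z$ be the first row of $\mathbf X$ and $\mathbf W$ the remaining rows. Given $\mathbf b$, the rows are independent with covariance $\mathbf I-\mathbf b\mathbf b'/v$. The rows of $\mathbf W$ are centered, and $\mathbf z$ has mean $\mu\mathbf b$, where $\mu=\|\mathbf y\|/v$.

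Call $(\mathbf y,v)$ *typical* if the value $v$ has probability at least $s^{-5}$ and $|\,\|\mathbf y\|^2/v-n|\le n^{3/4}$. The variable $v$ takes $O(s)$ values, and $\|\mathbf y\|^2/v\sim\chi_n^2$ is independent of $v$. So atypical pairs have probability $O(s^{-4})$. By convexity, the conditional law of $\mathbf X$ always has divergence at most $\|\mathbf y\|^2/(2v)+3n\log s$ from the standard Gaussian law. Atypical pairs therefore contribute $o(1)$ to (8).

Fix a typical pair. Hoeffding's inequality forces $v=(1+o(1))s\nu^2$, so $\mu^2=(1+o(1))n/(s\nu^2)$.

Let $\Pi$ be the law under which $\mathbf b$ has its unconditioned prior and $\mathbf z\sim\mathcal N(\mu\mathbf b,\mathbf I)$. The true law of $(\mathbf b,\mathbf z)$ has density at most $s^5\sqrt v/\varsigma\le s^8$ with respect to $\Pi$. Under $\Pi$, the likelihood ratio of $\mathbf z$ against $\mathcal N(0,\mathbf I)$ is

$$Z(\mathbf z)=\prod_{k=1}^s\zeta(z_k),\qquad\zeta(z)=\mathbb E_be^{\mu bz-\mu^2b^2/2}.$$

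Let $\tilde{\mathbf b}$ be drawn from the $\Pi$-posterior given $\mathbf z$, independently of $(\mathbf b,\mathbf W)$. If $\|\tilde{\mathbf b}\|^2+\varsigma^2=v$, let $\ell_{\tilde{\mathbf b}}(\mathbf W)$ be the likelihood ratio of rows $\mathcal N(0,\mathbf I-\tilde{\mathbf b}\tilde{\mathbf b}'/v)$ against standard Gaussian rows. Otherwise set $\ell_{\tilde{\mathbf b}}=0$.

The true likelihood ratio of $(\mathbf z,\mathbf W)$ is at most $s^8Z(\mathbf z)\,\mathbb E_{\tilde{\mathbf b}}\ell_{\tilde{\mathbf b}}(\mathbf W)$. By Jensen's inequality, the conditional divergence is at most

$$8\log s+\mathbb E\log Z(\mathbf z)+\log\mathbb E\,\ell_{\tilde{\mathbf b}}(\mathbf W).\tag{9}$$

*Step 3: the first row.* The coefficients are bounded and centered. Taylor's theorem gives $|\zeta(z)-1|\le C\mu^2e^{C|z|}$. For standard normal $z$,

$$\mathbb E\zeta=1,\qquad\mathbb E(\zeta-1)^2=\mathbb Ee^{\mu^2b_1b_2}-1=\tfrac12\nu^4\mu^4+O(\mu^6),$$

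where $b_1,b_2$ are independent draws from the prior. For fixed $\lambda\in(0,1)$ it follows that

$$\mathbb E\zeta^{1+\lambda}=1+\tfrac14\lambda(1+\lambda)\nu^4\mu^4+O(\mu^6).$$

Apply the first inequality in (4) with $Q=\Pi$ and $f=\lambda\log Z$. This gives

$$\mathbb E\log Z(\mathbf z)\le\frac{8\log s}\lambda+(1+\lambda+o(1))\frac{n^2}{4s}.\tag{10}$$

*Step 4: the other rows.* Put $\rho=\mathbf b'\tilde{\mathbf b}/v$, and let $\mathcal V$ be the event that both vectors have squared norm $v-\varsigma^2$. Integrating over $\mathbf W$ and then passing to $\Pi$ gives

$$\mathbb E\,\ell_{\tilde{\mathbf b}}(\mathbf W)=\mathbb E\big[\mathbb 1_{\mathcal V}(1-\rho^2)^{-(n-1)/2}\big]\le s^8\,\mathbb E_\Pi\big[\mathbb 1_{\mathcal V}(1-\rho^2)^{-n/2}\big].$$

Under $\Pi$ the products $b_k\tilde b_k$ are independent and bounded by $K^2$. Since $|\mathbb E_\Pi[b_k\mid z_k]|\le C\mu e^{C|z_k|}$, their mean $\mathbb E_\Pi(\mathbb E_\Pi[b_k\mid z_k])^2$ is $O(n/s)$. So $\rho$ has mean $O(n/s)$ and is sub-Gaussian with variance proxy $O(1/s)$.

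For $|\rho|\le1/2$ the integrand is at most $e^{n\rho^2}$. As $n=o(s)$, this has expectation at most $2e^{O(n^3/s^2)}$.

The event $|\rho|>1/2$ has probability at most $2e^{-s\nu^4/(50K^4)}$, by Hoeffding's inequality. On $\mathcal V$ the integrand is at most $(v/\varsigma^2)^{n/2}\le s^{3n}\le e^{3c_0s}$. By the choice of $c_0$, this part contributes $o(1)$.

The last term of (9) is therefore at most $O(\log s+n^3/s^2)$, which is $o(n^2/s)$ by (6). Together with (10), and since $\lambda$ is arbitrary, this proves (8). □

**Lemma 12.** *Fix $\varepsilon>0$. For every small enough $\delta>0$ there is an event $\mathcal G$, depending only on $(S,\mathbf X)$ and of probability tending to one, with the following property. Every estimator with $|\widehat S|\le p(s/p)^{r+\varepsilon}$ satisfies*

$$P_G\big[\mathcal G,\ |\widehat S\cap S|\ge\delta s\big]\le e^{-\Omega(sL)}.$$

*Proof.* Let $k=\lceil\delta s\rceil$. For each $k$-subset $J\subset S$ put $\boldsymbol\Delta_J=\mathbf X_J\mathbf X_J'-k\mathbf I$. Let $\mathcal G$ be the event that $\|\mathbf X_S\mathbf X_S'-s\mathbf I\|\le C\sqrt{ns}$ and that, for all such $J$,

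$$\|\boldsymbol\Delta_J\|\le C\delta\log(e/\delta)\,s,\qquad\|\boldsymbol\Delta_J\|_F\le\sqrt{kn(n+1)}+13s.\tag{11}$$

The spectral bounds hold with high probability by Lemma 8 and a union bound.

For the Frobenius bound, compose $\mathbf Z\mapsto\|\mathbf Z\mathbf Z'-k\mathbf I\|_F$ with the metric projection onto the convex set $\{\|\mathbf Z\|\le3\sqrt s\}$. The resulting function is $6\sqrt s$-Lipschitz. At $\mathbf X_J$ it has mean at most $\sqrt{kn(n+1)}+o(1)$, and it equals $\|\boldsymbol\Delta_J\|_F$ whenever $\|\mathbf X_S\|\le3\sqrt s$. It exceeds its mean by $12s$ with probability at most $e^{-2s}$, and there are at most $2^s$ sets $J$. Hence $\mathbb P[\mathcal G]\to1$. By (6), the Frobenius bound in (11) equals $(1+o(1))n\sqrt k$.

Now let $J$ be a uniform $k$-subset of $S$. Then

$$P_G[\mathcal G,\ |\widehat S\cap S|\ge k]\le2^s\,P_G[\mathcal G,\ J\subseteq\widehat S].\tag{12}$$

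Under $P_G$ the columns of $\mathbf Y$ are independent $\mathcal N(0,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma=\nu^2\mathbf X_S\mathbf X_S'+\varsigma^2\mathbf I$. Let $Q$ be the law obtained by using the covariance $\boldsymbol\Sigma_0=\boldsymbol\Sigma-\nu^2\boldsymbol\Delta_J$ instead. This matrix depends only on $\mathbf X_{S\setminus J}$. So under $Q$, given $(S\setminus J,\mathbf X,\mathbf Y)$, the set $J$ is uniform among the $k$-subsets of the remaining variables. It follows that

$$Q[J\subseteq\widehat S]\le2^ke^{-(r+\varepsilon)kL}.$$

Choose $\lambda\in(0,1)$ with $(1+\lambda)(1+2\lambda)r<r+\varepsilon/2$. Let $t_1,\dots,t_n$ be the eigenvalues of $\nu^2\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Delta_J\boldsymbol\Sigma_0^{-1/2}$. On $\mathcal G$, taking $\delta$ small makes $\max|t_i|$ as small as we wish and ensures $\sum t_i^2\le(1+\lambda)kn^2/s^2$. Therefore, on $\mathcal G$,

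$$\log\mathbb E_Q\Big[\Big(\frac{dP_G}{dQ}\Big)^{1+\lambda}\,\Big|\,S,J,\mathbf X\Big]=-\frac T2\sum_i\big[\lambda\log(1+t_i)+\log(1-\lambda t_i)\big]\le\frac{\lambda(1+2\lambda)T}4\sum_it_i^2 .$$

By (3), this is at most $\lambda(r+\varepsilon/2)kL$ for large $s$. Hölder's inequality now gives

$$P_G[\mathcal G,\ J\subseteq\widehat S]\le2^k\exp\Big(-\frac{\lambda\varepsilon kL}{2(1+\lambda)}\Big).$$

Substituting this into (12) proves the lemma, because $L\to\infty$. □

We can now prove the theorem. Let $\widehat S$ be as in (b), and fix a small $\delta>0$. Lemmas 11 and 12 and the second inequality in (4) give

$$P[|\widehat S\cap S|\ge\delta s]\to0 .$$

This event can be checked efficiently from $(S,\mathbf X,\mathbf Y)$. By Theorem 4 its probability also tends to zero at the original noise level $\sigma$. Since $\delta$ is arbitrary, (b) follows.

For (a), replace $\widehat S$ by the empty set whenever $|\widehat S|>2s$. This does not increase the Hamming distance. If $\varepsilon<1-r$, then $2s\le p(s/p)^{r+\varepsilon}$ for large $s$, and (b) applies. □

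### 5.8 Proof of Proposition 6

(a) With high probability the residual sum of squares of $S$ is at most $2\sigma^2s$. For any other $s$-subset $S'$, it is distributed as $(\|\boldsymbol\beta_{S\setminus S'}\|^2+\sigma^2)\chi_s^2$, and the multiplier is at least one. The probability that some $S'$ has residual sum of squares at most $2\sigma^2s$ is thus at most $p^s(2e\sigma^2)^{s/2}\to0$.

(b) Search for an $s$-subset $S'$ and a matrix $\mathbf B^\circ$ with entries in $\{-K,\dots,K\}$, supported on the rows $S'$, such that every entry of $\mathbf Y-\mathbf X\mathbf B^\circ$ is at most $\sigma s$ in absolute value. Return $S'$, or the empty set if there is no such pair. With high probability the true pair qualifies.

We claim that with high probability any $T$ rows of $\mathbf B_S$ have rank at least $T/2$. A row lies in a fixed subspace of dimension less than $T/2$ with probability at most $e^{-hT/2}$, since more than half of its coordinates are then determined by the others. So $T$ given rows have rank below $T/2$ with probability at most $2^Te^{-hT^2/4}$. There are at most $s^T$ choices of rows and $T\gg\log s$, which proves the claim.

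Condition on such a $\mathbf B$, and take a candidate with $|S\setminus S'|\ge T$. The integer matrix $\mathbf B-\mathbf B^\circ$ has $\lceil T/2\rceil$ linearly independent columns, and their Gram determinant is at least one. On these columns each row of $\mathbf X(\mathbf B-\mathbf B^\circ)$ has density at most one. So all entries of this matrix are at most $2\sigma s$ in absolute value with probability at most $(4\sigma s)^{nT/2}\le\sigma^{nT/4}$.

There are at most $(ep/s)^s(2K+1)^{sT}=e^{O(sT)}$ candidates. For large $C_1$, with high probability none with $|S\setminus S'|\ge T$ qualifies. Hence $|S'\triangle S|<2T=o(s)$. □
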